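\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\I}{\mathcal{I}_{K,m}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}
\title{\bf The Asymptotic Price of Limited Independence for the Positive Cauchy Combination Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The positive Cauchy combination test (PCCT) of \cite{pcct} is calibrated by a stable law under pairwise normality and strong mixing. We determine what remains of this calibration when one knows only that any $m$ of the $K$ null $p$-values are independent and uniform. As $m\to\infty$ with $m/K\to0$, the smallest valid critical value at any fixed level exceeds the one for independent $p$-values by
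\[
\{2\pi/3+\sqrt3+o(1)\}/m .
\]
The same constant governs the Cauchy combination test. In particular, no fixed order of independence makes the stable critical value asymptotically valid. More generally, for equally weighted summands with a bounded density and power tails of index $\gamma\in(0,2)$, we show that the worst error in the distribution function has order $m^{-1/\gamma}$, and we find its constant. To our knowledge, only an upper bound of this order was available, for symmetric stable summands. In the same regime, the $p$-values below $\lambda m/K$ must behave as under independence, in total variation, when $\lambda<1/3$, and need not do so when $\lambda>1/3$.
\end{abstract}

\section{Introduction}

Large studies often summarize thousands of related tests by a single $p$-value. The joint null law of a few of these tests can frequently be worked out, while that of the whole collection cannot. It is therefore useful to know how accurately low-dimensional margins determine the level of a combination test.

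Let $p_1,\ldots,p_K$ be uniform on $(0,1)$ under the global null hypothesis. The Cauchy combination test (CCT) of \cite{cct} and the harmonic mean $p$-value (HMP) of \cite{hmp} reject for large values of
\[
T_{\rm CCT}=\frac1K\sum_{j=1}^K\cot(\pi p_j),\qquad T_{\rm HMP}=\frac1K\sum_{j=1}^K\frac1{p_j}.
\]
To keep $p$-values near one from cancelling small ones, \cite{pcct} introduced
\[
T_{\rm PCCT}=\frac1K\sum_{j=1}^K\cot(\pi p_j/2).
\]
The behaviour of such statistics at vanishing levels has been studied extensively \citep{fang,gui,chak}. Fixed levels are more delicate. For example, \cite{ota} showed that, for one-sided Gaussian tests with a vanishing common correlation $\rho_K\ge0$, the CCT is asymptotically exact only when $\rho_K(\log K)^3\to0$.

For a fixed level $\alpha$, \cite{pcct} gave two critical values. The first comes from a stable limit theorem and is called valid for weak dependence (VWD). It assumes that the underlying statistics are pairwise normal and strongly mixing. The second follows \cite{vw} and \cite{chen} and is valid for arbitrary dependence, but is about $1/\alpha$ times larger as $K\to\infty$. The authors asked for more general dependence structures under which the test remains effective.

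Pairwise normality concerns margins of order two, whereas mixing concerns the whole sequence. We ask how far stronger information about margins can replace mixing. The most favourable such information is \emph{$m$-wise independence}: any $m$ of the $p$-values are independent. For $m\ge2$ it makes the scores $\Phi^{-1}(1-p_j)$ pairwise normal. It arises, for instance, when independent normal samples sit at the vertices of a graph with no cycle of length at most $m$, and a correlation test is run on each edge.

Limited independence has a long history. No fixed $m$ implies the central limit theorem \citep{bp}, and the worst error for the majority of fair bits has order $m^{-1/2}$ \citep{bgp}; see \cite{dgjsv} for weighted sums. \cite{bhlv} constructed $m$-wise independent bits whose sum lies in a prescribed residue class. The closest result to ours is due to \cite{knw}. For weighted sums of $m$-wise independent symmetric $\gamma$-stable variables, they bounded the error in the distribution function by $O(m^{-1/\gamma})$. This gives $O(1/m)$ for the CCT. We know of no matching lower bound for $\gamma<2$, nor of a sharp constant.

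We make three contributions, all for $m\to\infty$ with $m/K\to0$. First, we locate the frequency up to which $m$-wise independence determines the characteristic function of a heavy-tailed sum. Second, we obtain the worst-case size and the smallest valid critical value with exact leading constants. This shows that the rate of \cite{knw} is optimal for every $\gamma\in(0,2)$, and it covers skewed statistics such as the PCCT. Third, we find a sharp threshold, at $m/(3K)$, for the range of $p$-values whose joint law is asymptotically determined.

Section \ref{sec2} treats the characteristic function, Section \ref{sec3} the critical region, and Section \ref{sec4} truncated statistics. Section \ref{sec5} concludes. All proofs are in the Supplementary Material.

\section{The Connection between Independence and Frequency}\label{sec2}

Let $\I$ be the set of laws on $(0,1)^K$ under which any $m$ coordinates are independent and uniform. Let $P_0$ be the product law, and write $E_P$ and $E_0$ for expectations. Unless stated otherwise, limits are taken along an arbitrary sequence with
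\begin{equation}\label{regime}
m\to\infty,\qquad m/K\to0 .
\end{equation}
We consider a fixed measurable transformation $\phi:(0,1)\to\mathbb R$.

\begin{assumption}\label{ass}
For uniform $p_1$, the variable $W=\phi(p_1)$ has a bounded density. For some $\gamma\in(0,2)$, the limits $c_\pm=\lim_{y\to\infty}y^\gamma\pr(\pm W>y)$ exist and are finite, and $c_\phi=c_++c_->0$.
\end{assumption}

The three tests above satisfy Assumption \ref{ass} with $\gamma=1$. We have $c_\phi=2/\pi$ for the PCCT and the CCT, and $c_\phi=1$ for the HMP. Choose constants $\Delta_K$ such that
\[
S_K=K^{-1/\gamma}\sum_{j=1}^K\phi(p_j)-\Delta_K
\]
converges under $P_0$ to a stable law, and let $f$ be its density. For the CCT we take $\Delta_K=0$. For the PCCT we take the centring $\Delta_K=KE\sin(W/K)$ of \cite{pcct}.

Our results are expressed through the even, $2\pi$-periodic function
\begin{equation}\label{h}
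h(\theta)=\begin{cases}4-4\cos(\theta/2),&0\le\theta\le2\pi/3,\\ 1-2\cos\theta,&2\pi/3\le\theta\le\pi.\end{cases}
\end{equation}
Informally, a $p$-value that contributes a phase $\theta$ to $e^{\ii tS_K}$ uses up $h(\theta)$ orders of independence. Put
\[
\nu(dy)=c_\phi\gamma y^{-1-\gamma}dy\quad(y>0),\qquad
\kappa=\int h\,d\nu,\qquad t_m=(m/\kappa)^{1/\gamma}.
\]
The total amount used at frequency $t$ is about $\kappa|t|^\gamma$, which equals $m$ at $t=t_m$.

\begin{theorem}\label{th:freq}
Suppose Assumption \ref{ass} and \eqref{regime} hold, and fix $\lambda>0$.\\
(i) If $\lambda<1$, there is $c>0$ such that, eventually,
\[
\sup_{P\in\I}\ \sup_{|t|\le\lambda t_m}\big|E_Pe^{\ii tS_K}-E_0e^{\ii tS_K}\big|\le e^{-cm}.
\]
(ii) If $\lambda>1$ and $t=\lambda t_m$, then $E_0e^{\ii tS_K}\to0$, whereas
\[
\sup_{P\in\I}\big|E_Pe^{\ii tS_K}\big|\to1 .
\]
\end{theorem}

The transition in Theorem \ref{th:freq} is abrupt. Below $t_m$, the characteristic function is fixed up to an exponentially small error. Above $t_m$, the statistic can be concentrated near a lattice of spacing $2\pi/t$, although every $m$ of the $p$-values look independent.

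\section{The Corrected Critical Region}\label{sec3}

Suppose a point of such a lattice lies just above a critical value $x$. The mass of half a cell, about $\pi f(x)/t_m$, then moves into the rejection region. Our main theorem shows that this can be arranged and that nothing worse is possible.

\begin{theorem}\label{th:size}
Suppose Assumption \ref{ass} and \eqref{regime} hold. Uniformly in $x\in\mathbb R$,
\begin{align*}
\sup_{P\in\I}P(S_K>x)&=P_0(S_K>x)+\pi f(x)(\kappa/m)^{1/\gamma}+o(m^{-1/\gamma}),\\
\inf_{P\in\I}P(S_K>x)&=P_0(S_K>x)-\pi f(x)(\kappa/m)^{1/\gamma}+o(m^{-1/\gamma}).
\end{align*}
The same holds with $\ge$ in place of $>$, and with $P$ restricted to exchangeable laws that have a bounded density.
\end{theorem}

For a statistic $T$, define the smallest critical value valid under $m$-wise independence by
\[
q_{K,m}(\alpha)=\inf\Big\{x:\sup_{P\in\I}P(T>x)\le\alpha\Big\}.
\]
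Thus $q_{K,K}(\alpha)$ is the exact critical value under independence. Let $q_\alpha$ be the upper $\alpha$-quantile of $f$. The VWD test rejects when $T\ge\Delta_K+q_\alpha$, and we denote its largest size over $\I$ by $s_{K,m}(\alpha)$.

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1)$ and let $c_*=2\pi/3+\sqrt3=3.826\ldots$.\\
(i) Under \eqref{regime}, for both the PCCT and the CCT,
\[
m\{q_{K,m}(\alpha)-q_{K,K}(\alpha)\}\to c_* .
\]
For the HMP the limit is $\pi c_*/2$.\\
(ii) For the PCCT and the CCT, the upper and lower limits of $s_{K,m}(\alpha)$ as $K\to\infty$ with $m$ fixed both equal
\[
\alpha+c_*f(q_\alpha)/m+o(1/m)\qquad\text{as }m\to\infty .
\]
Moreover, $\liminf_{K\to\infty}s_{K,m}(\alpha)>\alpha$ for every fixed $m$.
\end{corollary}

Part (ii) limits any extension of the stable limit theorem of \cite{pcct}. Its mixing assumption cannot be replaced by any condition on margins of bounded order that admits independent $p$-values. Part (i) shows that the repair is nevertheless cheap. To first order, the correction depends on neither $K$ nor $\alpha$, whereas the correction for arbitrary dependence grows like $\log K$.

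For the CCT, the coefficient in (ii) is
\[
c_*f(q_\alpha)=\Big(\frac23+\frac{\sqrt3}{\pi}\Big)\sin^2(\pi\alpha).
\]
It is about $0.116$, $0.0298$ and $0.00120$ for $\alpha=0.1$, $0.05$ and $0.01$.

\section{Properties of Truncated Statistics}\label{sec4}

The error of order $1/m$ can be removed by ignoring the exact values of all but the smallest $p$-values. The next theorem says how many may be kept if every test is to be protected. Its threshold reflects the value $h(\pi)=3$. Write $p^\tau=(\min(p_1,\tau),\ldots,\min(p_K,\tau))$.

\begin{theorem}\label{th:third}
Suppose \eqref{regime} holds, fix $\lambda>0$, and let $\tau=\lambda m/K$.\\
(i) If $\lambda<1/3$, there is $c>0$ such that, eventually, the laws of $p^\tau$ under any $P\in\I$ and under $P_0$ are within $e^{-cm}$ in total variation.\\
(ii) If $\lambda>1/3$, there are $P\in\I$ under which the number of $p$-values below $\tau$ is even with probability tending to one. Under $P_0$ this probability tends to $1/2$.
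\end{theorem}

For example, let $\lambda<1/3$ and calibrate $K^{-1}\sum_j\cot(\pi p_j/2)1(p_j<\tau)$ at level $\alpha$ under independence. Its size over $\I$ is then eventually at most $\alpha+e^{-cm}$. Part (ii) shows that $1/3$ is optimal for the class of all tests based on $p^\tau$. It does not identify the best truncation for one particular statistic.

\section{Conclusion}\label{sec5}

Margins of bounded order never fully justify the stable calibration of the PCCT. When $m$ is large and $m/K$ is small, they determine its critical value to within $(2\pi/3+\sqrt3+o(1))/m$, and this constant cannot be lowered. Our results concern equal weights and fixed levels, and they do not supply a numerical guarantee for a given small $m$. Unequal weights, correlated margins and the regime in which $m$ is proportional to $K$ are not treated here.

\begin{thebibliography}{99}\small
\bibitem[Bazzi(2009)]{bazzi} Bazzi, L. M. J. (2009). Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.} 38, 2220--2272.
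\bibitem[Benjamini et al.(2012)]{bgp} Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
\bibitem[Boppana et al.(2019)]{bhlv} Boppana, R., H{\aa}stad, J., Lee, C. H. and Viola, E. (2019). Bounded independence versus symmetric tests. \emph{ACM Trans. Comput. Theory} 11(4).
\bibitem[Bradley and Pruss(2009)]{bp} Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Process. Appl.} 119, 3300--3318.
\bibitem[Chakraborty et al.(2025)]{chak} Chakraborty, P., Guo, F. R., Shedden, K. and Stoev, S. (2025). On the universal calibration of heavy-tailed combination tests. arXiv:2509.12066.
\bibitem[Chen et al.(2023)]{chen} Chen, Y., Liu, P., Tan, K. S. and Wang, R. (2023). Trade-off between validity and efficiency of merging $p$-values under arbitrary dependence. \emph{Statist. Sinica} 33, 851--872.
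\bibitem[Diakonikolas et al.(2010)]{dgjsv} Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R. A. and Viola, E. (2010). Bounded independence fools halfspaces. \emph{SIAM J. Comput.} 39, 3441--3462.
\bibitem[Fang et al.(2021)]{fang} Fang, Y., Chang, C., Park, Y. and Tseng, G. C. (2021). Heavy-tailed distribution for combining dependent $p$-values with asymptotic robustness. arXiv:2103.12967.
\bibitem[Gopalan et al.(2018)]{gkm} Gopalan, P., Kane, D. M. and Meka, R. (2018). Pseudorandomness via the discrete Fourier transform. \emph{SIAM J. Comput.} 47, 2451--2487.
\bibitem[Gopalan and Yehudayoff(2020)]{gy} Gopalan, P. and Yehudayoff, A. (2020). Concentration for limited independence via inequalities for the elementary symmetric polynomials. \emph{Theory Comput.} 16(17).
\bibitem[Gui et al.(2025)]{gui} Gui, L., Mao, T., Wang, J. and Wang, R. (2025). Validity and power of heavy-tailed combination tests under asymptotic dependence. arXiv:2508.05818.
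\bibitem[Ibragimov and Linnik(1971)]{il} Ibragimov, I. A. and Linnik, Yu. V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff.
\bibitem[Kane et al.(2010)]{knw} Kane, D. M., Nelson, J. and Woodruff, D. P. (2010). On the exact space complexity of sketching and streaming small norms. \emph{Proc. SODA}, 1161--1178.
\bibitem[Liu and Xie(2020)]{cct} Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.
\bibitem[Ota(2026)]{ota} Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.
\bibitem[Ouyang et al.(2024)]{pcct} Ouyang, Y., Liu, X., Zhu, L. and Xu, W. (2024). Effective positive Cauchy combination test. arXiv:2410.10345.
\bibitem[Prawitz(1972)]{prawitz} Prawitz, H. (1972). Limits for a distribution, if the characteristic function is given in a finite domain. \emph{Skand. Aktuarietidskr.}, 138--154.
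\bibitem[Schmidt et al.(1995)]{sss} Schmidt, J. P., Siegel, A. and Srinivasan, A. (1995). Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM J. Discrete Math.} 8, 223--250.
\bibitem[Vaaler(1985)]{vaaler} Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.} 12, 183--216.
\bibitem[Vovk and Wang(2020)]{vw} Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika} 107, 791--808.
\bibitem[Wilson(2019)]{hmp} Wilson, D. J. (2019). The harmonic mean $p$-value for combining dependent tests. \emph{Proc. Natl. Acad. Sci. USA} 116, 1195--1200.
\end{thebibliography}

\newpage
\appendix
\noindent{\Large\bf Supplementary material}

\section{Technical proofs}

\subsection{Preliminaries}

For a function $\psi$ on $(0,1)$, we write $\int\psi$ for its Lebesgue integral. All functions are measurable, and $\|\cdot\|$ is an $L^2$ norm. Put $Y=K^{-1/\gamma}\phi$. We use four elementary facts.

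First, let $\psi$ be bounded and almost everywhere continuous, with $|\psi(y)|\le Cy^2$. For fixed $\lambda$, uniformly in $0<t\le\lambda t_m$,
\begin{equation}\label{rv}
K\int\psi(t|Y|)=t^\gamma\Big\{\int\psi\,d\nu+o(1)\Big\}.
\end{equation}
Indeed, $s=tK^{-1/\gamma}\to0$ uniformly. The quantity $s^{-\gamma}\pr(s|W|>y)$ tends to $\nu(y,\infty)$ and is at most $Cy^{-\gamma}$. The latter bound shows that $\{s|W|\le y_0\}$ contributes $O(y_0^{2-\gamma})$ inside the braces.

Second, for bounded densities in the domain of attraction of a stable law, the densities of the normalized sums converge uniformly to the stable density \citep[Theorem 4.3.1]{il}. Since $f$ is bounded and uniformly continuous, for each fixed $g\in L^1(\mathbb R)$ and $t\to\infty$,
\begin{equation}\label{llt}
tE_0\,g\{t(S_K-x)\}=f(x)\int_{\mathbb R}g+o(1)\quad\text{uniformly in }x.
\end{equation}

Third, we use a factorial moment bound as in \cite{sss}. Let $N\ge0$ be integer valued with $E\{N(N-1)\cdots(N-l+1)\}\le A^l$ for $l\le m$, where $A\le m$. For $\delta\in(0,1)$, Markov's inequality with $l=\lceil\delta m/2\rceil$ gives
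\begin{equation}\label{tail}
\pr(N>A+\delta m)\le\Big(\frac{A}{A+\delta m/2}\Big)^{l}\le C_\delta\frac Am e^{-c_\delta m}.
\end{equation}
This applies to binomial variables with mean at most $A$.

Fourth, let $\varrho=2|\cos(\theta/2)|$. Then $h(\theta)$ equals $4-2\varrho$ if $\varrho\ge1$ and $3-\varrho^2$ if $\varrho\le1$. Hence
\begin{align}
h(\theta)&=3+r^2-2r\varrho&&\text{for }r=\min(1,\varrho),\label{h1}\\
h(\theta)&=1-\beta+\frac{2(\beta-\cos\theta)}{1+\beta}&&\text{for }\beta=\max(0,\varrho-1).\label{h2}
\end{align}
To check \eqref{h2}, write its right side as $4-(1+\beta)-\varrho^2/(1+\beta)$. Identity \eqref{h1} drives the upper bound, and \eqref{h2} drives the construction.

\subsection{Proof of Theorem \ref{th:freq}(i)}

Approximating a product by elementary symmetric polynomials is a standard device \citep{gkm,gy}. To reach the sharp threshold, we first condition on some coordinates and then approximate a square root of the remaining product.

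\begin{lemma}\label{lem:up}
For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. Suppose $1/c\le m\le cK$, and $\theta:(0,1)\to\mathbb R$ satisfies $\Lambda:=K\int h(\theta)\le(1-\epsilon)m$. Then, for every $P\in\I$,
\[
\Big|E_P\prod_je^{\ii\theta(p_j)}-E_0\prod_je^{\ii\theta(p_j)}\Big|\le\sqrt\Lambda\,e^{-cm}.
\]
\end{lemma}

\begin{proof}
The constants $C,c_1$ below depend only on $\epsilon$, and $c$ is taken small enough. We may assume $|\theta|\le\pi$. Define
\[
r=\min\{1,\max(\varrho,\sqrt\epsilon)\},\qquad z=re^{\ii\theta/2},
\]
and put $A=K\int(1-r^2)$ and $D=K\int|z-1|^2$. We have
\[
1-r^2+2|z-1|^2=3+r^2-2r\varrho.
\]
By \eqref{h1}, this equals $h(\theta)$ unless $\varrho<\sqrt\epsilon$. In that case it exceeds $h(\theta)\ge2$ by $(\sqrt\epsilon-\varrho)^2\le\epsilon$. Therefore
\begin{equation}\label{budget}
A+2D\le(1+\epsilon/2)\Lambda\le(1-\epsilon/2)m.
\end{equation}
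If $r<1$, then $r\ge\varrho$ and $|z-1|^2=1+r(r-\varrho)\ge1$. Consequently
\begin{equation}\label{rD}
K\int(1-r)\le D.
\end{equation}
Set $\delta=\epsilon/8$ and $n=\lceil D+\delta m\rceil$.

\medskip\noindent\emph{Step 1: conditioning.} Since $e^{\ii\theta}=(1-r^2)e^{\ii\theta}+z^2$,
\begin{equation}\label{expand}
\prod_je^{\ii\theta(p_j)}=\sum_{I\subset\{1,\ldots,K\}}\ \prod_{j\in I}\{1-r(p_j)^2\}e^{\ii\theta(p_j)}\prod_{j\notin I}z(p_j)^2 .
\end{equation}
Given the $p$-values, let $N$ be a sum of independent Bernoulli variables with means $1-r(p_j)^2$. The moduli of the terms with $|I|>A+\delta m$ have total expectation $\pr(N>A+\delta m)$. By \eqref{tail} and \eqref{budget}, this is at most $C\sqrt\Lambda e^{-c_1m}$ under both $P$ and $P_0$.

Now fix $I$ with $|I|\le A+\delta m$. By \eqref{budget}, $|I|+2n+2\le m$. So, given almost any value of $(p_j)_{j\in I}$, the other $K'=K-|I|$ coordinates are uniform and $(2n+2)$-wise independent. In Steps 2 and 3, $j$ ranges over these coordinates, and norms refer to any law with this property.

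\medskip\noindent\emph{Step 2: a remainder formula.} Join $1$ to $z$ by the path
\[
z_v=1-v(1-r)\quad(0\le v\le1),\qquad z_v=re^{\ii(v-1)\theta/2}\quad(1\le v\le2).
\]
Along it, $|z_v|\ge|z|\ge\sqrt\epsilon$ and $|z_v-1|\le|z-1|$. Let $\mu_v=\int z_v$, $s_v^2=\int|z_v-\mu_v|^2$ and $g_v=z_v/\mu_v-1$. Both $|\mu_v-1|^2$ and $s_v^2$ are at most $D/K\le c$. Thus $|\mu_v|\ge1/2$ and $K\|g_v\|^2\le2m$.

Let $e_l$ be the $l$th elementary symmetric polynomial in the $g_v(p_j)$, and let $e_l^{(j)}$ be the one that omits index $j$. With dots for derivatives in $v$, put
\[
Z_v=\prod_jz_v(p_j),\qquad\Pi_v=\sum_{l=0}^ne_l,\qquad b_v=\frac{\dot g_v}{1+g_v}.
\]
For every $j$ we have $\Pi_v=\{1+g_v(p_j)\}\sum_{l<n}e_l^{(j)}+e_n^{(j)}$. Also, $\dot\Pi_v=\sum_j\dot g_v(p_j)\sum_{l<n}e_l^{(j)}$. Hence
\[
\frac{d}{dv}\,\frac{\Pi_v}{\prod_j\{1+g_v(p_j)\}}=-\frac{\sum_jb_v(p_j)e_n^{(j)}}{\prod_j\{1+g_v(p_j)\}}.
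\]
The ratio on the left is one at $v=0$. Writing $Z=Z_2$ and $\Pi=\mu_2^{K'}\Pi_2$, we obtain
\begin{equation}\label{rem}
Z-\Pi=\int_0^2\frac{Z}{Z_v}\,\mu_v^{K'}\sum_jb_v(p_j)e_n^{(j)}\,dv,\qquad |Z/Z_v|\le1 .
\end{equation}

\noindent\emph{Step 3: the size of the remainder.} Each term of the sum in \eqref{rem} involves $n+1$ coordinates, so the norm of that sum can be computed under independence. Let $\ell_v=\dot z_v/z_v$. Its modulus is at most $|z-1|/\sqrt\epsilon$ on the first part of the path and equals $|\theta|/2$ on the second. As $h(\theta)\ge2\theta^2/\pi^2$, we get $K\|\ell_v\|^2\le C\Lambda$. Moreover,
\[
b_v=\Big(\ell_v-\int\ell_v\Big)-\int\ell_vg_v .
\]
Since $\sum_je_n^{(j)}=(K'-n)e_n$, the constant part contributes at most $K\|\ell_v\|\|g_v\|\|e_n\|$ to the norm. For the centred part, group the terms by their set of $n+1$ coordinates. Different groups are orthogonal, and $\|e_n\|^2=\binom{K'}n\|g_v\|^{2n}$. So the squared norm of this part is at most
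\[
\binom{K'}{n+1}(n+1)^2\|\ell_v\|^2\|g_v\|^{2n}\le(n+1)K\|\ell_v\|^2\|e_n\|^2 .
\]
It follows from \eqref{rem} that
\[
\|Z-\Pi\|\le C\sqrt{\Lambda m}\,\max_{0\le v\le2}J_v^{1/2},\qquad J_v=\binom{K'}ns_v^{2n}|\mu_v|^{2(K'-n)}.
\]

On $[0,1]$, $J_v$ is proportional to $v^{2n}\{1-v\int(1-r)\}^{2(K'-n)}$. This is nondecreasing, because $n\ge K'\int(1-r)$ by \eqref{rD}. On $[1,2]$, we have $s_v^2+|\mu_v|^2=1-A/K$, so
\[
J_v=(1-A/K)^{K'}\,\pr\Big\{{\rm Bin}\Big(K',\frac{s_v^2}{1-A/K}\Big)=n\Big\}.
\]
The binomial mean is at most $D/(1-A/K)\le D+\delta m/3$, and \eqref{tail} applies. Therefore
\[
\|Z-\Pi\|\le\xi(1-A/K)^{K'/2},\qquad\xi=C\sqrt{\Lambda m}\,e^{-c_1m}\le1 .
\]
By orthogonality of the $e_l$, also $\|\Pi\|\le(1-A/K)^{K'/2}$.

\medskip\noindent\emph{Step 4: summation.} The Cauchy--Schwarz inequality gives
\[
|EZ^2-E\Pi^2|\le3\xi(1-A/K)^{K'}.
\]
This holds under the conditional law in Step 1 and under independence, and $E\Pi^2$ is the same for both. Thus the expectations of the $I$th term of \eqref{expand} under $P$ and $P_0$ differ by at most
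\[
6\xi\,(A/K)^{|I|}(1-A/K)^{K-|I|}.
\]
These bounds sum to at most $6\xi$. Adding the terms discarded in Step 1 proves the lemma.
\end{proof}

Take $\theta=tY$. By \eqref{rv}, $\Lambda=\kappa|t|^\gamma\{1+o(1)\}$ uniformly for $|t|\le\lambda t_m$. If $\lambda<1$, Lemma \ref{lem:up} eventually yields
\begin{equation}\label{cf}
\sup_{P\in\I}\big|E_Pe^{\ii tS_K}-E_0e^{\ii tS_K}\big|\le C|t|^{\gamma/2}e^{-cm}\qquad(|t|\le\lambda t_m).
\end{equation}
This proves Theorem \ref{th:freq}(i). \qed

\subsection{Proof of Theorem \ref{th:freq}(ii)}

The next lemma supplies all our examples. Its last step is the usual duality between limited independence and functions of few coordinates \citep{bazzi,bgp}. The estimate needed for that step comes from the Schwarz lemma.

\begin{lemma}\label{lem:low}
Fix $\epsilon>0$, $C_0\ge1$ and an integer $d\ge1$. There is $c>0$ such that the following holds whenever $1/c\le m\le cK$. Let $\T\subset(0,1)$ have measure $\tau\le C_0m/K$, and let the real functions $\theta_1,\ldots,\theta_d$ satisfy
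\[
K\int_\T h(\theta_k)\ge(1+2\epsilon)m\qquad(k=1,\ldots,d).
\]
Call a real function $\theta$ admissible if $|\int e^{\ii\theta}-1|\le c$ and, for some $k$,
\begin{equation}\label{adm}
2K\int_\T|\cos\theta-\cos\theta_k|\le\epsilon m .
\end{equation}
Let
\[
G=\int\prod_{j=1}^Ke^{\ii\theta^\omega(p_j)}\,M(d\omega),
\]
where $(\theta^\omega)$ is a jointly measurable family of admissible functions and $M$ is a complex measure of total variation at most $C_0$. If $G$ is real and $G\ge-1$, then some exchangeable $P\in\I$ has a bounded density $L$ with
\[
E_0|L-1-G|\le\exp(-cm^{1/3}).
\]
\end{lemma}

\begin{proof}
The constants $C,c_1$ and the implied constants depend only on $\epsilon,C_0,d$.

\medskip\noindent\emph{Step 1: a cutoff.} Let $\beta_k\in[0,1]$ correspond to $\theta_k$ as in \eqref{h2}, and put
\[
u_k=(1-\beta_k)1_\T,\qquad U_k=\sum_ju_k(p_j)-K\int u_k,\qquad R=m^{2/3}.
\]
Let $\chi_0$ be the convolution of $1_{[-R,R]}$ with the $N(0,m)$ density, and let $\chi=\prod_k\chi_0(U_k)\in[0,1]$. Under $P_0$, $U_k$ has variance at most $C_0m$. Bernstein's inequality and the normal tail bound give
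\begin{equation}\label{chi}
E_0(1-\chi)\le C\exp(-c_1m^{1/3}).
\end{equation}
Let $\mathcal V$ be the space of finite sums of bounded real functions, each depending on at most $m$ coordinates. We claim that, for admissible $\theta$ and $Q\in\mathcal V$,
\begin{equation}\label{claim}
\Big|E_0\Big\{Q\chi\prod_je^{\ii\theta(p_j)}\Big\}\Big|\le C\exp(-c_1m^{1/3})\,E_0|Q| .
\end{equation}

Assume $E_0|Q|=1$, and fix $k$ as in \eqref{adm}. Put $\eta=1/R$ and $\Psi(s)=e^{-ms^2/2}\sin(Rs)/(\pi s)$. Fourier inversion and a shift of contour give
\[
\chi_0(y)=\int_{\mathbb R}\Psi(s)e^{\ii sy}ds=\int_{\mathbb R}\Psi(s-\ii\eta)e^{(\ii s+\eta)y}ds .
\]
Both kernels have modulus at most $2Re^{-ms^2/2}$. Use the second formula for $U_k$ and the first for the other $U_l$. The left side of \eqref{claim} is then at most
\begin{equation}\label{four}
(2R)^d\int_{\mathbb R^d}e^{-m|s|^2/2}\,e^{-\eta K\int u_k}\Big|E_0\Big\{Q\prod_j\zeta_s(p_j)\Big\}\Big|\,ds,
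\end{equation}
where $\zeta_s=\exp(\ii\vartheta+\eta u_k)$ and $\vartheta=\theta+\sum_ls_lu_l$.

\medskip\noindent\emph{Step 2: an analytic family through $\zeta_s$.} Fix $s$, and write $\beta=\beta_k$ and $v=e^{-\eta}$. On $\T$ define
\[
a=\frac{e^{\ii\vartheta}\sinh\eta-\sinh(\beta\eta)}{\sinh\{(1+\beta)\eta\}}=\frac{e^{\ii\vartheta}-\beta}{1+\beta}+O(\eta^2).
\]
Superadditivity of $\sinh$ on $[0,\infty)$ shows that $|a|\le1$. For $|z|<1$, let
\[
B(z,p)=\frac{z+a(p)}{1+\overline{a(p)}z}\quad(p\in\T),\qquad B(z,p)=e^{\ii\theta(p)}z\quad(p\notin\T).
\]
This function is analytic in $z$ and has modulus at most one. After multiplication by $\sinh\{(1+\beta)\eta\}/\sinh\eta$, the numbers $v+a$ and $1+\bar av$ become $v^{1+\beta}+e^{\ii\vartheta}$ and $v^{-\beta}+ve^{-\ii\vartheta}$. Their ratio is $v^\beta e^{\ii\vartheta}$. Hence $B(v,p)=v\zeta_s(p)$ for all $p$. The analytic function
\[
H(z)=E_0\Big\{Q\prod_jB(z,p_j)\Big\}
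\]
therefore satisfies $|H|\le1$ and $E_0\{Q\prod_j\zeta_s(p_j)\}=v^{-K}H(v)$.

\medskip\noindent\emph{Step 3: the Schwarz lemma.} Each term of $Q$ leaves at least $K-m$ coordinates free. So $H$ is $b^{K-m}$ times an analytic function, where
\[
b(z)=\int B(z,\cdot)=b_0z+b_1(z),\qquad b_0=\int_{\T^c}e^{\ii\theta},\qquad b_1(z)=\int_\T B(z,\cdot).
\]
Here $b_0=1+O(c)$ and $|b_1|\le\tau\le C_0c$. Rouch\'e's theorem on $|z|=4\tau$ gives a zero $z_0$ of $b$, and $|z_0|\le\tau/|b_0|\le2\tau$. Since $|b_1(z_0)-b_1(0)|\le2\tau|z_0|$,
\[
z_0=-\int_\T a+O(c\tau).
\]
The function $H$ vanishes at $z_0$ to order at least $K-m$. The Schwarz lemma gives
\[
|H(v)|\le\Big|\frac{v-z_0}{1-\bar z_0v}\Big|^{K-m}.
\]
Since $\eta\le c^{2/3}$,
\begin{align*}
\frac1{v^2}\Big|\frac{v-z_0}{1-\bar z_0v}\Big|^2&=1-(v^{-2}-1)\Big(\frac{1-|z_0|^2}{|1-\bar z_0v|^2}-1\Big)\\
&=1+4\eta\int_\T\frac{\cos\vartheta-\beta}{1+\beta}+O(c^{2/3}\eta\tau).
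\end{align*}
Raise this to the power $(K-m)/2$ and use $K\tau\le C_0m$ and $m\le cK$. We get
\[
v^{-K}|H(v)|\le\exp\Big[\eta\Big\{m+2K\int_\T\frac{\cos\vartheta-\beta}{1+\beta}+O(c^{2/3}m)\Big\}\Big].
\]
Next multiply by $\exp\{-\eta K\int_\T(1-\beta)\}$. By \eqref{h2}, \eqref{adm} and $|\vartheta-\theta|\le\sum_l|s_l|$, the resulting exponent is at most
\begin{multline*}
\eta\Big\{m-K\int_\T h(\theta_k)+\epsilon m+2K\tau\sum_l|s_l|+O(c^{2/3}m)\Big\}\\
\le m^{1/3}\Big(-\frac\epsilon2+2C_0\sum_l|s_l|\Big),
\end{multline*}
provided that $c$ is small. Thus \eqref{four} is at most $Cm^{d/6}\exp(-\epsilon m^{1/3}/2)$, which proves \eqref{claim}.

\medskip\noindent\emph{Step 4: correcting the margins.} By \eqref{claim}, the functional $Q\mapsto E_0(Q\chi G)$ on $\mathcal V\subset L^1(P_0)$ has norm at most $\xi=C\exp(-c_1m^{1/3})$. By the Hahn--Banach theorem, there is a real function $\Gamma$ with $|\Gamma|\le\xi$ and $E_0\{Q(\chi G-\Gamma)\}=0$ for all $Q\in\mathcal V$. Averaging over permutations, we may take $\Gamma$ symmetric. Define
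\[
L=1+\frac{\chi G-\Gamma}{1+\xi}.
\]
Since $\chi G\ge-1$, we have $L\ge0$. Also $E_0(QL)=E_0Q$ for all $Q\in\mathcal V$. So $L$ is a bounded symmetric density of a law in $\I$. The bound on $E_0|L-1-G|$ follows from \eqref{chi} and $|G|\le C_0$.
\end{proof}

We now specialize the lemma. Fix $\lambda>1$ and $d\ge1$. Let $t=\lambda t_m$, and define $\epsilon$ by $\lambda^\gamma=1+3\epsilon$. For $y_0\in\mathbb R$ and $\delta\ge0$, consider
\begin{gather*}
F(y)=\Big\{\frac{\sin(y/2)}{y/2}\Big\}^2=\int_{-1}^1(1-|s|)e^{\ii sy}ds,\\
w(y)=\sum_{|k|\le d}\Big(1-\frac{|k|}{d+1}\Big)e^{\ii ky},\qquad g(y)=F(\delta y)\{w(y-y_0)-1\}.
\end{gather*}
The Fej\'er kernel $w$ is nonnegative and $0\le F\le1$, so $g\ge-1$. Moreover, $g$ is an integral of $e^{\ii\omega y}$ against a measure of total variation at most $d$. This measure is carried by the $\omega$ within $\delta$ of $\{\pm1,\ldots,\pm d\}$.

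Take $\theta_k=ktY$, $\theta^\omega=\omega tY$ and $\T=\{t|Y|>y_1\}$. We have
\[
t^\gamma\int h(ky)\,\nu(dy)=k^\gamma(1+3\epsilon)m.
\]
By \eqref{rv}, for a small fixed $y_1>0$, eventually $K\int_\T h(\theta_k)\ge(1+2\epsilon)m$ for all $k\le d$, and $\T$ has measure $O(m/K)$. If $|\omega|$ is within $\delta$ of $k$, then $|\cos\theta^\omega-\cos\theta_k|\le\min(2,\delta t|Y|)$. Since $\int_{y_1}^\infty\min(2,\delta y)\nu(dy)\to0$ as $\delta\to0$, \eqref{rv} eventually gives \eqref{adm} whenever $\delta\le\delta_0$, for some $\delta_0=\delta_0(\phi,\lambda,d)>0$. Finally, $tY\to0$ pointwise, so $\int e^{\ii\theta^\omega}\to1$ uniformly for bounded $\omega$.

Hence, for $\delta\le\delta_0$, Lemma \ref{lem:low} eventually gives for every $x$ an exchangeable $P\in\I$ whose bounded density satisfies
\begin{equation}\label{dens}
E_0\big|L-1-g\{t(S_K-x)\}\big|\le\exp(-cm^{1/3}).
\end{equation}
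The value of $x$ changes only the phase of $M$, so this is uniform in $x$.

The density of $S_K$ under $P_0$ tends to $f$ in $L^1$ by Scheff\'e's lemma. The Riemann--Lebesgue lemma then gives $E_0e^{\ii ktS_K}\to0$ for each integer $k\ne0$. Taking $x=y_0=\delta=0$ in \eqref{dens},
\[
E_Pe^{\ii tS_K}=E_0\{w(tS_K)e^{\ii tS_K}\}+o(1)\to\frac d{d+1}.
\]
As $d$ is arbitrary, Theorem \ref{th:freq}(ii) follows. \qed

\subsection{Proof of Theorem \ref{th:size}}

\begin{proof}
\emph{The bound for all laws.} We use Beurling's extremal function, in the manner of the smoothing inequality of \cite{prawitz}. By \citet[Lemma 5 and Theorem 6]{vaaler}, the odd function
\[
V(y)=\frac2\pi\int_0^1\{\pi s(1-s)\cot(\pi s)+s\}\frac{\sin(sy)}s\,ds
\]
satisfies $|{\rm sign}(y)-V(y)|\le F(y)$ for all real $y$. With $V_\pm=(1+V\pm F)/2$, this gives
\[
V_-(y)\le1(y>0)\le1(y\ge0)\le V_+(y).
\]
Since $\int_{\mathbb R}F=2\pi$ and $V-{\rm sign}$ is odd and integrable,
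\[
\int_{\mathbb R}\{V_\pm(y)-1(y>0)\}\,dy=\pm\pi .
\]
Fix $\lambda<1$ and let $t=\lambda t_m$. The integral formulas for $V$ and $F$, together with \eqref{cf}, show that
\[
\big|E_PV_\pm\{t(S_K-x)\}-E_0V_\pm\{t(S_K-x)\}\big|\le Ce^{-cm}\int_0^1\frac{(st)^{\gamma/2}}s\,ds=o(1/t)
\]
uniformly in $x$ and $P\in\I$. Fubini's theorem applies because $E_P|S_K|^{\gamma/2}<\infty$. By \eqref{llt},
\[
E_0V_\pm\{t(S_K-x)\}=P_0(S_K>x)\pm\pi f(x)/t+o(1/t).
\]
Thus $P(S_K>x)$ and $P(S_K\ge x)$ both lie within $\pi f(x)/t+o(1/t)$ of $P_0(S_K>x)$. Now let $\lambda\uparrow1$.

\medskip\noindent\emph{Attainment.} Fix $\lambda>1$ and use \eqref{dens} with $0<\delta\le\delta_0$, so that $g$ is integrable. By \eqref{llt}, uniformly in $x$,
\[
P(S_K>x)-P_0(S_K>x)=\frac{f(x)}{\lambda t_m}\int_0^\infty g(y)\,dy+o(1/t_m).
\]
For $k\ne0$, integration by parts gives
\[
\int_0^\infty F(\delta y)e^{\ii ky}dy=\frac\ii k\Big\{1+\int_0^\infty F'(u)e^{\ii ku/\delta}du\Big\}.
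\]
This tends to $\ii/k$ as $\delta\to0$, because $F'$ is integrable. Hence
\[
\lim_{\delta\to0}\int_0^\infty g(y)\,dy=2\sum_{k=1}^d\Big(1-\frac k{d+1}\Big)\frac{\sin(ky_0)}k .
\]
For $0<y_0<\pi$, the right side tends to $\pi-y_0$ as $d\to\infty$, by Fej\'er's theorem. Choosing $y_0$, then $d$, then $\delta$, we can make $\int_0^\infty g$ arbitrarily close to $\pi$. Replacing $y_0$ by $-y_0$ makes it arbitrarily close to $-\pi$. Letting $\lambda\downarrow1$ completes the proof. The laws used are exchangeable with bounded densities, and they give probability zero to $\{S_K=x\}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Using $\sum_{n\in\mathbb Z}(\theta+2\pi n)^{-2}=1/\{4\sin^2(\theta/2)\}$ and \eqref{h},
\begin{align*}
\int_0^\infty\frac{h(y)}{y^2}dy&=\int_0^\pi\frac{h(\theta)\,d\theta}{4\sin^2(\theta/2)}\\
&=\int_0^{2\pi/3}\frac{d\theta}{2\cos^2(\theta/4)}+\int_{2\pi/3}^\pi\Big\{1-\frac1{4\sin^2(\theta/2)}\Big\}d\theta\\
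&=\frac2{\sqrt3}+\frac\pi3-\frac1{2\sqrt3}=\frac{c_*}2 .
\end{align*}
So $\pi\kappa=\pi c_\phi c_*/2$ when $\gamma=1$. This equals $c_*$ for the PCCT and the CCT, and $\pi c_*/2$ for the HMP.

(i) A stable density of index one is positive on $\mathbb R$. Hence $x_K=q_{K,K}(\alpha)-\Delta_K\to q_\alpha$ and $f(q_\alpha)>0$. For fixed $u>0$, Theorem \ref{th:size} and \eqref{llt} give
\[
\sup_{P\in\I}P(S_K>x_K+u/m)=\alpha+(\pi\kappa-u)f(q_\alpha)/m+o(1/m).
\]
This is eventually above $\alpha$ if $u<\pi\kappa$, and below $\alpha$ if $u>\pi\kappa$.

(ii) For each $m$, choose $K\ge m^2$ such that $|P_0(S_K\ge q_\alpha)-\alpha|\le m^{-2}$ and $s_{K,m}(\alpha)$ is within $m^{-2}$ of its upper limit in $K$. Theorem \ref{th:size} along this sequence gives the expansion of the upper limit. The lower limit is handled in the same way. It exceeds $\alpha$ for all large $m$, and hence for all $m$, because $\I$ shrinks as $m$ grows.
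\end{proof}

\subsection{Proof of Theorem \ref{th:third}}

\begin{proof}
Let $N$ be the number of $p$-values below $\tau$.

(i) Put $n=\lfloor m/3\rfloor$. By \eqref{tail}, $P(N>n)\le\xi:=Ce^{-cm}$ for every $P\in\I$, including $P_0$. Fix $I$ with $|I|\le n$, and condition on $(p_j)_{j\in I}$. The other $K'=K-|I|$ coordinates are $2n$-wise independent. We bound the probability that all of them are at least $\tau$ by an inequality of \cite{bgp}, whose short proof we include.

Let $\Pi$ be the sum of the elementary symmetric polynomials of degrees $0,\ldots,n$ in the variables $1(p_j\ge\tau)/(1-\tau)-1$, $j\notin I$. By orthogonality,
\[
E\Pi^2=J:=\sum_{l=0}^n\binom{K'}l\Big(\frac\tau{1-\tau}\Big)^l .
\]
On the event in question, $\Pi=J$. By Markov's inequality, its conditional probability is at most
\[
\frac1J=\frac{(1-\tau)^{K'}}{\pr\{{\rm Bin}(K',\tau)\le n\}}\le\frac{(1-\tau)^{K'}}{1-\xi}.
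\]
The vector $(p_j)_{j\in I}$ has the same law under $P$ and $P_0$. Sum over the possible sets $I=\{j:p_j<\tau\}$. For every event $\mathcal E$ determined by $p^\tau$, we obtain
\[
P(\mathcal E)\le P_0(\mathcal E)/(1-\xi)+\xi .
\]
This proves (i).

(ii) Apply Lemma \ref{lem:low} with $d=1$, $\T=(0,\tau)$, $\theta=\theta_1=\pi1_\T$ and $G=(-1)^N$. Its conditions eventually hold, since $K\int_\T h(\theta_1)=3\lambda m$ with $3\lambda>1$, and $|\int e^{\ii\theta}-1|=2\tau\to0$. Under $P_0$, $N$ is even with probability $\{1+(1-2\tau)^K\}/2\to1/2$. Under the law given by the lemma, this probability is $2P_0(N\text{ even})+o(1)\to1$.
\end{proof}

\end{document}
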